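# NECESSARY AND SUFFICIENT CONDITIONS FOR EXACT AND EXPONENTIAL CONVERGENCE OF MONTE CARLO APPROXIMATIONS OF CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the sample average approximation of a convex stochastic program has the true optimal solution $\bar x$ as its only minimizer. Shapiro and Homem-de-Mello proved that the probability of this event tends to one exponentially fast if the minimum is sharp and the subgradients at $\bar x$ are bounded. We replace these hypotheses by conditions that are necessary and sufficient, both for almost sure exact convergence and for an exponential rate. We assume only that the random functions are real valued, convex and integrable, the feasible set is closed and convex, and the sample is i.i.d. The conditions involve one number and one nonnegative random variable, whose tail also governs slower rates. We show that the rate is exponential exactly when $\beta>0$, where $\beta$ is the infimum of the Chernoff exponents for comparing $\bar x$ with a single feasible competitor. The exponential constant equals $\beta$ for piecewise linear problems with polyhedral constraints and arbitrary distributions, provided the subgradients at $\bar x$ have moments of all orders. Problems with several optimal solutions are not covered.

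**Key words.** Stochastic programming, sample average approximation, large deviations, facial reduction, heavy tails

**AMS subject classifications.** 90C15, 90C25, 60F10

## 1. Introduction

Consider the stochastic program
$$\min_{x\in\Theta}\{f(x):=\mathbb E\,h(x,\omega)\} \tag{1.1}$$
and its approximation, based on an i.i.d. sample $\omega^1,\dots,\omega^N$,
$$\min_{x\in\Theta}\Big\{\hat f_N(x):=N^{-1}\sum_{j=1}^N h(x,\omega^j)\Big\}. \tag{1.2}$$
Throughout the paper, $h(\cdot,\omega):\mathbb R^m\to\mathbb R$ is convex for every $\omega$, and $h(x,\cdot)$ is integrable for every $x$. The set $\Theta$ is closed, convex and not a singleton, and $\bar x$ is an optimal solution of (1.1). We write $A_N$ for the solution set of (1.2) and study the event
$$\mathcal E_N:=\{A_N=\{\bar x\}\}.$$

Shapiro and Homem-de-Mello [15] used two assumptions.

**(A)** For some $c>0$, $f(x)\ge f(\bar x)+c\|x-\bar x\|$ for all $x\in\Theta$.

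**(B)** The variable $\kappa(\omega):=\max\{\|z\|:z\in\partial h(\bar x,\omega)\}$ is essentially bounded.

Under (A), they proved that with probability one (w.p.1) $\mathcal E_N$ occurs for all large $N$ [15, Theorem 2.1]. Under (A) and (B), they proved that $P(\mathcal E_N^c)$ decays exponentially [15, Theorem 3.1].

For piecewise linear problems with finitely many scenarios, Shapiro, Homem-de-Mello and Kim [16] analyzed the exponential constant and related it to a condition number. Finite feasible sets were treated in [9]. Recently, Tian and Royset [17, Section 5.3] extended almost sure exact convergence to classes of nonconvex Lipschitz problems with possibly many solutions, still assuming sharpness. The finite sample bounds of [5, 12] concern approximate optimality. We know of no earlier necessary and sufficient condition for exact convergence of general convex programs, or for its exponential rate.

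A small example shows what such a condition has to capture. Let $\Theta=\mathbb R^2$ and
$$h(x,\omega)=V|x_1-Y|+(x_2-Zx_1)^2, \tag{1.3}$$
where $Y$ is uniform on $\{-1,0,1\}$, $Z$ has finite variance, and $V>0$ is a random cost. For $V\equiv1$ the solution $\bar x=0$ is not sharp, yet convergence is exponential. A heavy tail of $V$ on $\{Y=0\}$ does no harm, whereas the same tail on $\{Y\ne0\}$ makes the rate polynomial (see section 4.1).

To state the general answer, let $K$ be the normal cone to $\Theta$ at $\bar x$, and put
$$G:=\partial f(\bar x)+K,\qquad L:=\{z:\ \varepsilon z\in G\text{ and }-\varepsilon z\in G\text{ for some }\varepsilon>0\}.$$
Since $G$ is convex and contains $0$, the set $L$ is a linear subspace. It consists of the linear perturbations of $f$ whose small multiples, of either sign, leave $\bar x$ optimal. With $X_x(\omega):=h(x,\omega)-h(\bar x,\omega)$, define
$$\rho(\omega):=\operatorname{dist}\big(0,(\partial h(\bar x,\omega)+K)\cap L\big),\qquad q:=\sup_{x\in\Theta\setminus\{\bar x\}}P(X_x\le0). \tag{1.4}$$
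Thus $\rho(\omega)$ is the norm of the smallest perturbation in $L$ that makes $\bar x$ optimal for the single scenario $\omega$. It is $+\infty$ if there is no such perturbation. Finally, let
$$I(Y):=\sup_{t\ge0}\{-\log\mathbb E e^{-tY}\},\qquad \beta:=\inf_{x\in\Theta\setminus\{\bar x\}}I(X_x). \tag{1.5}$$

We prove the following.

- W.p.1 $\mathcal E_N$ occurs for all large $N$ if and only if $q<1$ and $\rho<\infty$ almost surely (Theorem 2.1).
- $P(\mathcal E_N^c)$ decays exponentially if and only if $q<1$ and $\rho$ has an exponential moment. This holds if and only if $\beta>0$ (Theorem 3.1).
- If $\kappa$ has moments of all orders and a condition on ties holds, then $N^{-1}\log P(\mathcal E_N^c)\to-\beta$. The condition on ties is automatic for piecewise linear problems with polyhedral constraints. With only $p$ moments we obtain a bound whose loss factor $p/(p+m-1)$ is optimal (Theorem 3.2).
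- If $q<1$ and $\rho$ is finite with a regularly varying tail of index less than $-1$, then $P(\mathcal E_N^c)$ has the exact order $NP(\rho>N)$ (Theorem 3.5).

Several tools are borrowed. Lemma 2.2 is a version, for random sets, of the facial reduction of Borwein and Wolkowicz [3]. Lemma 2.4 adapts the Helly type argument of Calafiore and Campi [4]. Oscillation of a centered random walk was used in [10] to show that, under a nondegeneracy assumption, "sticky" Fréchet means have positive directional derivatives. Our heavy tail estimates follow the single big jump principle, which was applied to sums of regularly varying random sets in [11].

Section 2 deals with almost sure convergence and section 3 with rates. Section 4 contains examples, including those that delimit the theorems, and section 5 concludes.

## 2. Almost sure convergence

For a random variable $Y$, write $S_N(Y):=\sum_{j=1}^NY(\omega^j)$. Then
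$$\mathcal E_N^c=\{S_N(X_x)\le0\text{ for some }x\in\Theta\setminus\{\bar x\}\}. \tag{2.1}$$
Norms are Euclidean. The variable $\kappa$ is integrable, because each coordinate of a subgradient at $\bar x$ is bounded in absolute value by $\max\{X_{\bar x+e_i},X_{\bar x-e_i}\}$, where $e_i$ is the corresponding coordinate vector. Measurability of the objects below follows from the standard calculus of closed valued measurable multifunctions [14, Chapter 14].

**THEOREM 2.1.** *If $q<1$ and $\rho<\infty$ almost surely, then w.p.1 the event $\mathcal E_N$ occurs for all large $N$. Otherwise, w.p.1 the event $\mathcal E_N^c$ occurs for infinitely many $N$.*

Assumption (A) implies both conditions. Under (A), $G$ contains a ball around $0$, so $L=\mathbb R^m$ and $\rho\le\kappa$. Let $h'_\omega(\bar x,d)$ denote the directional derivative. For $x\in\Theta\setminus\{\bar x\}$ and $d=(x-\bar x)/\|x-\bar x\|$,
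$$c\le \mathbb E h'_\omega(\bar x,d)\le\mathbb E[\kappa\,\mathbf 1\{X_x>0\}].$$
Since $\kappa$ is integrable, this gives $q<1$.

The proof of the theorem rests on a reduction to the subspace $L$. Given subspaces $W_k$, we write
$$\Gamma_k(\omega):=\partial h(\bar x,\omega)\cap W_k,\qquad K_k:=K\cap W_k .$$
Let $\eta_k(\cdot,\omega)$ be the support function of $\Gamma_k(\omega)$, and let $T_k$ be the polar cone of $K_k$ in $\mathbb R^m$. We often suppress $\omega$.

**LEMMA 2.2.** *There are subspaces $\mathbb R^m=W_0\supset\dots\supset W_\ell\supset L$ and unit vectors $d_k\in W_k\cap L^\perp$, $k<\ell$, with $W_{k+1}=W_k\cap d_k^\perp$, such that the following holds after a null set is removed.*

(a) *For $k\le\ell$, the set $\Gamma_k(\omega)$ is nonempty, $\mathbb E\eta_k$ is the support function of $\partial f(\bar x)\cap W_k$, and*
$$(\partial h(\bar x,\omega)+K)\cap W_k=\Gamma_k(\omega)+K_k,\qquad G\cap W_k=(\partial f(\bar x)\cap W_k)+K_k .$$

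(b) *For $k\le \ell$, if $\bar x\in A_N$, then $S_N(\eta_k(e))\ge0$ for all $e\in T_k$.*

(c) *For $k<\ell$, we have $d_k\in T_k$, $\eta_k(d_k)=0$, and*
$$\eta_{k+1}(e)=\lim_{s\downarrow0}s^{-1}\eta_k(d_k+se),\qquad T_{k+1}=\operatorname{cl}(T_k+\mathbb Rd_k). \tag{2.2}$$

*Moreover, one of two alternatives holds.*

(I) *$P(\rho=\infty)>0$, and for some unit vector $d\in T_\ell$ the variable $Y:=\eta_\ell(d)$ satisfies $\mathbb EY=0$ and $P(Y<0)>0$.*

(II) *$W_\ell=L$ and $\rho\le\kappa$.*

**Proof.** We argue by induction and prove (b) in the stronger form
$$\bar x\in A_N\ \Longrightarrow\ 0\in\Gamma_k(\omega^1)+\dots+\Gamma_k(\omega^N)+K_k. \tag{2.3}$$
For $k=0$, this is the optimality condition for (1.2). Assertion (a) holds for $k=0$ because $\eta_0(e,\omega)=h'_\omega(\bar x,e)$ and $\mathbb Eh'_\omega(\bar x,e)=f'(\bar x,e)$.

Suppose that $W_k$ has been constructed. If $G\cap W_k$ is a neighborhood of $0$ in $W_k$, then $W_k=L$ and we stop. By (a), the set appearing in the definition of $\rho$ contains $\Gamma_k(\omega)$, so (II) holds.

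Otherwise there is a unit vector $d\in W_k$ with $\langle z,d\rangle\le0$ for all $z\in G\cap W_k$. Since $L\subset W_k$, the definition of $L$ gives $d\perp L$. The support function of $G\cap W_k$ vanishes at $d$. By (a), this means that $d\in T_k$ and $\mathbb E\eta_k(d)=0$.

If $\eta_k(d)$ is not almost surely zero, we stop. On the event $\{\eta_k(d)<0\}$, which has positive probability, every point of $\Gamma_k(\omega)+K_k$ has a negative inner product with $d$, and hence lies outside $L$. By (a), $\rho=\infty$ on this event, so (I) holds.

In the remaining case, remove the null set $\{\eta_k(d)\ne0\}$ and put $d_k:=d$. Then $\Gamma_{k+1}(\omega)$ is the face of $\Gamma_k(\omega)$ exposed by $d$. It is nonempty, and its support function is the directional derivative of $\eta_k$ at $d$ [13, Section 23]. This is the first formula in (2.2). The second is the formula for the polar of an intersection of closed convex cones. By dominated convergence, $\mathbb E\eta_{k+1}$ is the directional derivative of $\mathbb E\eta_k$ at $d$, and so it is the support function of $\partial f(\bar x)\cap W_{k+1}$.

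The functional $\langle\cdot,d\rangle$ is nonpositive on $\Gamma_k(\omega)$, on $\partial f(\bar x)\cap W_k$ and on $K_k$. Hence a sum of points from these sets lies in $d^\perp$ only if every summand does. This gives the two identities in (a), and also (2.3), for $k+1$. The dimension drops at each step, so the construction terminates. ∎

Alternative (II) holds exactly when $\rho<\infty$ almost surely. In that case we put
$$\eta:=\eta_\ell,\qquad U:=\{d\in T_\ell\cap L:\|d\|=1\}.$$
These objects do not depend on the construction, since $\Gamma_\ell(\omega)=\partial h(\bar x,\omega)\cap L$ and $K_\ell=K\cap L$. The set $U$ is compact, possibly empty, and $\eta(\cdot,\omega)$ is Lipschitz with constant $\kappa(\omega)$. Consider the events
$$\mathcal D_N:=\{S_N(\eta(d))\le0\text{ for some }d\in U\},$$
$$\mathcal H_N:=\{\text{some }x\in\Theta\setminus\{\bar x\}\text{ satisfies }X_x(\omega^j)\le0\text{ for all }j\le N\}.$$

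**LEMMA 2.3.** *Under alternative* (II), *there is $c>0$ such that $\mathbb E\eta(d)\ge c$ for all $d\in U$. Moreover,*
$$\rho=\max\Big\{0,\ \max_{d\in U}(-\eta(d))\Big\}, \tag{2.4}$$
$$\mathcal E_N^c\subset\mathcal D_N\cup\mathcal H_N. \tag{2.5}$$

**Proof.** By convexity and the definition of $L$, the set $G\cap L$ contains a ball of $L$ of some radius $c>0$ centered at $0$. Its support function equals $\mathbb E\eta$ on $U$, which gives the first assertion.

If a nonempty closed convex subset of $L$ has support function $\sigma$, then its distance from $0$ is $\sup\{-\sigma(e):e\in L,\ \|e\|\le1\}$. For the set $\Gamma_\ell(\omega)+K_\ell$, we have $\sigma=\eta$ on $T_\ell$ and $\sigma=+\infty$ elsewhere. This proves (2.4).

Now let $x\in\Theta\setminus\{\bar x\}$ satisfy $S_N(X_x)\le0$, and let $e$ be the orthogonal projection of $x-\bar x$ onto $L$. Since $K_\ell= K\cap L$, we have $e\in T_\ell$. Since $\Gamma_\ell(\omega)=\partial h(\bar x,\omega)\cap L$, we have $X_x\ge\eta(x-\bar x)=\eta(e)$. If $e\ne0$, then $\mathcal D_N$ occurs. If $e=0$, then $X_x\ge0$, so all the terms $X_x(\omega^j)$ vanish and $\mathcal H_N$ occurs. ∎

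The next lemma does not require alternative (II).

**LEMMA 2.4.** *For $N>m$ we have $P(\mathcal H_N)\le2m\binom Nm q^{N-m}$.*

**Proof.** The sets $C_j:=\{x\in\Theta:X_x(\omega^j)\le0\}$ are closed and convex, and they all contain $\bar x$. Fix a coordinate $i$, a sign and $\delta>0$, and let $\Pi:=\{x:\pm(x_i-\bar x_i)\ge\delta\}$. For $J\subset\{1,\dots,N\}$, let $x_J$ be the point of $\Pi\cap\bigcap_{j\in J}C_j$ nearest to $\bar x$, whenever this set is nonempty.

Suppose that $x^*:=x_{\{1,\dots,N\}}$ exists, and put
$$B:=\{x\in\Pi:\|x-\bar x\|<\|x^*-\bar x\|\}.$$
The convex sets $B,C_1,\dots,C_N$ have empty intersection. By Helly's theorem, so do some $m+1$ of them. These must include $B$, because the $C_j$ have a common point. Hence $x^*=x_J$ for some $J$ with $|J|=m$.

For fixed $J$, the point $x_J$ lies in $\Theta\setminus\{\bar x\}$ and depends only on $(\omega^j)_{j\in J}$. Conditionally on these variables, it belongs to all the remaining sets $C_j$ with probability at most $q^{N-m}$. Therefore
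$$P\Big(\Pi\cap\bigcap_{j\le N}C_j\ne\emptyset\Big)\le\binom Nm q^{N-m}.$$
The event on the left increases as $\delta\downarrow0$, and the bound does not depend on $\delta$. Passing to the limit and summing over the $2m$ choices of coordinate and sign proves the lemma. ∎

We can now compare the failure of exact recovery, from both sides, with deviations of the scalar variable $\rho$.

**PROPOSITION 2.5.** *Suppose that $q<1$ and $\rho<\infty$ almost surely. Then there are positive constants $a,b,C,M$ and events $\mathcal B_N$ such that $\xi:=\max\{\rho-M,0\}$ satisfies $\mathbb E\xi<a$, and*
$$\mathcal E_N^c\subset\mathcal B_N\cup\{S_N(\xi)\ge aN\},\qquad P(\mathcal B_N)\le Ce^{-bN}. \tag{2.6}$$
*Moreover, for every $N$,*
$$P(\mathcal E_N^c)\ge\tfrac N2\,P(\rho>2N\,\mathbb E\kappa). \tag{2.7}$$

**Proof.** Choose $\delta>0$ with $\delta\,\mathbb E\kappa\le c/2$. Cover $U$ by finitely many balls of radius $\delta$ with centers $u_i\in U$, and put
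$$Y_i:=\min\{\eta(d):d\in U,\ \|d-u_i\|\le\delta\}.$$
Then $\mathbb EY_i\ge c/2$, and $Y_i\ge-\rho$ by (2.4). Also, $\mathcal D_N\subset\bigcup_i\{S_N(Y_i)\le0\}$.

Let $a:=c/4$, and let $Z_i$ be the truncation of $Y_i$ to $[-M,M]$. For large $M$ we have $\mathbb E\xi<a$ and $\mathbb EZ_i>a$ for all $i$. Since $Y_i\ge Z_i-\xi$, (2.5) gives the inclusion in (2.6) with
$$\mathcal B_N:=\mathcal H_N\cup\bigcup_i\{S_N(Z_i)\le aN\}.$$
The probability of this event is exponentially small by Lemma 2.4 and Hoeffding's inequality.

For (2.7), consider the events
$$\mathcal V_j:=\Big\{\rho(\omega^j)>\sum_{i\ne j}\kappa(\omega^i)\Big\},\qquad j=1,\dots,N.$$
They are disjoint because $\rho\le\kappa$. On $\mathcal V_j$, formula (2.4) provides $d\in U$ with $\eta(d,\omega^j)=-\rho(\omega^j)$. Then $S_N(\eta(d))<0$, so $\bar x\notin A_N$ by Lemma 2.2(b). By independence and Markov's inequality, $P(\mathcal V_j)\ge\frac12P(\rho>2N\mathbb E\kappa)$. ∎

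**Proof of Theorem 2.1.** If both conditions hold, apply the Borel–Cantelli lemma to $\mathcal B_N$ and the strong law of large numbers to $\xi$ in (2.6).

For the converse, (2.1) gives
$$P(\mathcal E_N^c)\ge q^N. \tag{2.8}$$
Thus $q=1$ implies $P(\mathcal E_N)=0$ for every $N$. If $P(\rho=\infty)>0$, then alternative (I) holds, and $S_N(Y)$ is a nondegenerate random walk with mean zero. Such a walk is recurrent [6], and so w.p.1 it is negative infinitely often. By Lemma 2.2(b), $\bar x\notin A_N$ at each of these times. ∎

## 3. Exponential rate of convergence

We use Cramér's theorem on the real line, which needs no exponential moments [7, Theorem 2.2.3 and Corollary 2.2.19]. If $Y$ is integrable and $\mathbb EY\ge0$, then
$$P(S_N(Y)\le0)\le e^{-NI(Y)},\qquad \lim_{N\to\infty}N^{-1}\log P(S_N(Y)\le0)=-I(Y). \tag{3.1}$$
If in addition $P(Y<0)>0$, then
$$\lim_{N\to\infty}N^{-1}\log P(S_N(Y)<0)=-I(Y). \tag{3.2}$$
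Indeed, the convex rate function is then finite at some negative point, so its infimum over $(-\infty,0)$ does not exceed its value $I(Y)$ at zero.

From (2.1) and (3.1) we obtain
$$q\le e^{-\beta},\qquad\liminf_{N\to\infty}N^{-1}\log P(\mathcal E_N^c)\ge-\beta. \tag{3.3}$$

**THEOREM 3.1.** *The following statements are equivalent.*

(i) $\limsup_{N\to\infty}N^{-1}\log P(\mathcal E_N^c)<0$.

(ii) *$q<1$ and $\mathbb Ee^{s\rho}<\infty$ for some $s>0$.*

(iii) $\beta>0$.

*If they fail, then $N^{-1}\log P(\mathcal E_N^c)\to0$.*

In the sharp case, (ii) says that $\operatorname{dist}(0,\partial h(\bar x,\omega)+K)$ has an exponential moment. So the existence of an exponential rate depends on the smallest element of this set, whereas (B) restricts the largest subgradient.

The next result estimates the exponential constant. Under alternative (II), define the tie probability
$$\tau:=\sup\{P(\eta(d)=0):\ d\in U,\ \eta(d)\ge0\text{ almost surely}\},$$
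with $\sup\emptyset=0$. We have $\tau<1$, because $c\le\mathbb E[\kappa\mathbf 1\{\eta(d)\ne0\}]$ for all $d\in U$. We call problem (1.1) *polyhedral* if $\Theta$ is polyhedral and every $h(\cdot,\omega)$ is piecewise linear. The distribution, and the number of pieces for each $\omega$, are arbitrary.

**THEOREM 3.2.** *Suppose that $\beta>0$. Then alternative* (II) *holds. If $p\ge1$ and $\mathbb E\kappa^p<\infty$, which is always the case for $p=1$, then*
$$\limsup_{N\to\infty}N^{-1}\log P(\mathcal E_N^c)\le-\frac p{p+m-1}\,\min\{\beta,-\log\tau\}. \tag{3.4}$$
*If $\kappa$ has moments of all orders and $\tau\le e^{-\beta}$, then*
$$\lim_{N\to\infty}N^{-1}\log P(\mathcal E_N^c)=-\beta. \tag{3.5}$$
*The inequality $\tau\le e^{-\beta}$ holds for every polyhedral problem.*

The proofs use the fact that bounds for individual competitors are inherited along the reduction of Lemma 2.2. In general, only strict inequalities are inherited, which is why $\tau$ appears.

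**LEMMA 3.3.** *Let $k\le\ell$ and $e\in T_k$.*

(a) *If $P(\eta_k(e)<0)>0$, then $I(\eta_k(e))\ge\beta$.*

(b) *If the problem is polyhedral and $e\notin L^\perp$, then $P(\eta_k(e)\le0)\le q$.*

**Proof.** Let $\mathcal Y$ be the class of random variables $Y$ such that $P(S_N(Y)<0)\le e^{-\beta N}$ for all $N$. It is closed under multiplication by positive numbers and, by Fatou's lemma, under pointwise limits. By (3.1), it contains $X_x$ for every $x\in\Theta$.

If $e$ is a feasible direction at $\bar x$, then $\eta_0(e)=\lim_{s\downarrow0}s^{-1}X_{\bar x+se}$ belongs to $\mathcal Y$. By continuity in $e$, the same is true for all $e\in T_0$. If $e\in T_k+\mathbb Rd_k$, then $d_k+se\in T_k$ for small $s>0$. Hence (2.2), continuity and induction show that $\eta_k(e)\in\mathcal Y$ for all $k$ and all $e\in T_k$. Since $\mathbb E\eta_k(e)\ge0$ by Lemma 2.2(a), assertion (a) follows from (3.2).

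In the polyhedral case, every $e\in T_0$ is a feasible direction, $T_{k+1}=T_k+\mathbb Rd_k$, and each $\eta_k(\cdot,\omega)$ is piecewise linear. For each $\omega$, the limits above are therefore attained for all small $s$. It follows that
$$P(\eta_0(e)\le0)=\lim_{s\downarrow0}P(X_{\bar x+se}\le0),\qquad P(\eta_{k+1}(e)\le0)=\lim_{s\downarrow0}P(\eta_k(d_k+se)\le0).$$
If $e\notin L^\perp$, then $\bar x+se\ne\bar x$ and $d_k+se\notin L^\perp$. Induction gives (b). ∎

**Proof of Theorem 3.2.** Under alternative (I), Jensen's inequality gives $I(Y)=0$, and Lemma 3.3(a) then forces $\beta=0$. So (II) holds.

Put $\beta_*:=\min\{\beta,-\log\tau\}>0$. Then
$$I(\eta(d))\ge\beta_*\quad\text{for all }d\in U. \tag{3.6}$$
If $P(\eta(d)<0)>0$, this is Lemma 3.3(a). Otherwise $I(\eta(d))=-\log P(\eta(d)=0)\ge-\log\tau$.

Fix $\gamma\in(0,\beta_*)$ and write $\Phi(d,t):=\mathbb Ee^{-t\eta(d)}$. We claim that there is $\bar t<\infty$ such that
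$$\text{for every }d\in U\text{ there is }t\in[0,\bar t\,]\text{ with }\Phi(d,t)\le e^{-\gamma}. \tag{3.7}$$

Suppose not. By compactness, there are $u_n\to u$ in $U$ with $\Phi(u_n,t)>e^{-\gamma}$ for all $t\in[0,n]$. By (3.6), $\Phi(u_n,t_n)\le e^{-\gamma}$ for some $t_n$, and necessarily $t_n>n$. Since $\Phi(u_n,\cdot)$ is convex and equals one at zero, it is at most one on $[0,n]$.

Choose $t$ with $\Phi(u,t)<e^{-\gamma}$. For $n\ge2t$, the variables $e^{-t\eta(u_n)}$ have second moments at most one, so they are uniformly integrable. They converge pointwise to $e^{-t\eta(u)}$. Hence $\Phi(u_n,t)\to\Phi(u,t)<e^{-\gamma}$, a contradiction. This proves (3.7).

Let $\varepsilon:=\gamma/(p+m-1)$. Since $U$ lies on the unit sphere, it contains a net of mesh $N^{-1}e^{-\varepsilon N}$ with at most $C_m(Ne^{\varepsilon N})^{m-1}$ points. Suppose that $\mathcal D_N$ occurs and that $\kappa(\omega^j)\le e^{\varepsilon N}$ for all $j\le N$. Then $S_N(\eta(d))\le1$ at some point $d$ of the net. By (3.7) and Markov's inequality, for a fixed $d$ this has probability at most $e^{\bar t-\gamma N}$. Therefore
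$$P(\mathcal D_N)\le N\,\mathbb E[\kappa^p]\,e^{-p\varepsilon N}+C_mN^{m-1}e^{\bar t}\,e^{(m-1)\varepsilon N-\gamma N}.$$
Both terms have exponential rate $p\varepsilon$.

By Lemma 2.4 and (3.3), $\limsup N^{-1}\log P(\mathcal H_N)\le-\beta$. Using (2.5) and letting $\gamma\uparrow\beta_*$, we obtain (3.4). Letting $p\to\infty$ and using (3.3) gives (3.5). In the polyhedral case, Lemma 3.3(b) and (3.3) yield $\tau\le q\le e^{-\beta}$. ∎

**Proof of Theorem 3.1.** By (3.3), (i) implies (iii), and the limit is zero when $\beta=0$. Theorem 3.2 with $p=1$ shows that (iii) implies (i).

If (ii) holds, then $\xi$ in (2.6) has an exponential moment and mean less than $a$. Chernoff's bound gives (i).

Finally, suppose that (i) holds. Then $\beta>0$, so $q<1$ and alternative (II) holds. By (2.7), $P(\rho>2N\mathbb E\kappa)$ decays exponentially in $N$. Hence $\rho$ has an exponential moment, which proves (ii). ∎

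These results contain the estimate of [15]. Under (A) we have $\eta(d)=h'_\omega(\bar x,d)$, and $X_x\ge\|x-\bar x\|\eta(d)$ for $d=(x-\bar x)/\|x-\bar x\|$. Hence both $\beta$ and $-\log\tau$ are at least $\inf_{d\in U}I(\eta(d))$. If also $\kappa\le\kappa_0$, Hoeffding's lemma bounds this infimum below by $c^2/(2\kappa_0^2)$, which is the constant found there.

For light tailed subgradients, no intermediate behavior is possible.

**COROLLARY 3.4.** *Suppose that $\mathbb Ee^{s\kappa}<\infty$ for some $s>0$, as under* (B). *Then either $P(\mathcal E_N)\to1$ exponentially fast, or $\limsup_{N\to\infty}P(\mathcal E_N)\le1/2$.*

**Proof.** If $q=1$, then $P(\mathcal E_N)=0$ by (2.8). Under alternative (I), $|Y|\le\kappa$, and the central limit theorem gives $P(S_N(Y)<0)\to1/2$. Lemma 2.2(b) then gives the second conclusion. In the remaining case, $q<1$ and $\rho\le\kappa$, so Theorem 3.1 applies. ∎

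With heavier tails, the rate can be read from $\rho$. Let $N^*$ be the smallest $n$ such that $\mathcal E_N$ occurs for all $N\ge n$.

**THEOREM 3.5.** *Suppose that $q<1$ and $\rho<\infty$ almost surely.*

(a) *For every $r>1$, $\mathbb E(N^*)^{r-1}<\infty$ if and only if $\mathbb E\rho^r<\infty$.*

(b) *If $P(\rho>t)$ is regularly varying with index $-\alpha$, where $\alpha>1$, then the ratio of $P(\mathcal E_N^c)$ to $NP(\rho>N)$ is bounded away from zero and infinity for large $N$.*

**Proof.** The moment of $N^*$ in (a) is finite exactly when $\sum_NN^{r-2}P(N^*>N)<\infty$. Since $P(N^*>N)\ge P(\mathcal E_N^c)$, convergence of this series and (2.7) imply
$$\sum_NN^{r-1}P(\rho>2N\mathbb E\kappa)<\infty,$$
and hence $\mathbb E\rho^r<\infty$. Conversely, if $\mathbb E\xi^r<\infty$, the Baum–Katz theorem [1] states that
$$\sum_NN^{r-2}P\Big(\sup_{n\ge N}|n^{-1}S_n(\xi)-\mathbb E\xi|>\varepsilon\Big)<\infty\quad\text{for all }\varepsilon>0.$$
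Together with (2.6), this proves (a).

In (b), the lower bound follows from (2.7) and regular variation. The variable $\xi$ is nonnegative and $P(\xi>t)\sim P(\rho>t)$. For a nonnegative variable with a regularly varying tail of index less than $-1$, one has
$$P(S_N(\xi)-N\mathbb E\xi>\varepsilon N)\sim NP(\xi>\varepsilon N)$$
for each $\varepsilon>0$ [2, Chapters 3 and 4]. Taking $\varepsilon<a-\mathbb E\xi$ in (2.6) gives the upper bound. ∎

## 4. Examples

Sections 4.2 and 4.3 show that Theorem 3.2 needs its restrictions. They are related in spirit to Dinwoodie's counterexample to the multidimensional Cramér upper bound [8].

### 4.1. Problems without a sharp minimum

In (1.3), let $V$ be integrable with $\mathbb E[V\mathbf 1\{Y=0\}]>|\mathbb E[VY]|$. Then $\bar x=0$, $L=\mathbb R\times\{0\}$ and $\rho=V|Y|$. Also $q\le2/3$, since $X_x>0$ whenever $Y=0$ and $x\ne0$.

Although (A) fails, exact convergence holds w.p.1. It is exponentially fast exactly when $V|Y|$ has an exponential moment. If $V|Y|$ has a Pareto tail with exponent $\alpha>1$, then $P(\mathcal E_N^c)$ is of order $N^{1-\alpha}$.

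Neither condition of Theorem 2.1 implies the other. For $h(x,\omega)=\max\{-x,0,x-\omega\}$ on $\mathbb R$, with $\omega$ uniform on $[0,1]$, the unique solution is $\bar x=0$. Here $\rho=0$ but $q=1$.

On $\mathbb R^2$, take
$$h(x,\omega)=\|x\|-x_1+\omega x_2+\|x\|^2,\qquad \omega=\pm1\text{ with equal probabilities}.$$
Then $\bar x=0$, $q\le1/2$, $L=\{0\}$ and $\rho=\infty$. The only unit direction with $f'(0,d)=0$ is $d=(1,0)$, and $h'_\omega(0,d)=0$ for every $\omega$. The obstruction appears only at the second step of the reduction.

### 4.2. The factor $p/(p+m-1)$ is optimal

Let $m\ge2$, $p\ge1$ and $\Theta=\mathbb R^m$. With probability $1-\varepsilon$, let $h(x,\omega)=\|x\|$. With probability $\varepsilon$, let
$$h(x,\omega)=-R\langle u,x\rangle+e^{R/p}\|x-\langle u,x\rangle u\|.$$
Here $u$ is uniform on the unit sphere, and $R$ is independent of $u$, with density proportional to $e^{-r}(1+r)^{-2}$ on $r>0$. Then $\mathbb E\kappa^p<\infty$.

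Fix a unit vector $x$. A scenario of the second kind has $h(x,\omega)\ge-R$. It has $h(x,\omega)<0$ only if the sine of the angle between $u$ and $x$ is less than $Re^{-R/p}$. Given $R$, this has probability at most $C_m(Re^{-R/p})^{m-1}$. Thus
$$\mathbb Ee^{-th(x,\omega)}\le e^{-t}+\varepsilon\Big(1+C_m\mathbb E\big[R^{m-1}e^{(t-(m-1)/p)R}\big]\Big).$$
The expectation on the right is finite for $t<(p+m-1)/p$. Consequently, for small $\varepsilon$ the point $\bar x=0$ is a sharp solution, $\tau=0$, and
$$\liminf_{\varepsilon\downarrow0}\beta\ge(p+m-1)/p.$$

On the other hand, suppose that $\omega^1$ is of the second kind with $R>N$, and that all other scenarios are of the first kind. Then $\hat f_N(u)<0$. Hence
$$\liminf_{N\to\infty}N^{-1}\log P(\mathcal E_N^c)\ge-1+\log(1-\varepsilon).$$
Letting $\varepsilon\downarrow0$ shows that no larger factor is possible in (3.4).

### 4.3. Ties cannot be ignored

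Let $\Theta=\{x\in\mathbb R^2:0\le x_1\le x_2\}$ and $h(x,\omega)=g(x,\omega)+\|x\|^2$. The function $g$ equals
$$\max_{0\le s\le1}(2sx_1-s^2x_2),\qquad x_2,\qquad -2ax_1+a^2x_2/k$$
with probabilities $1/2$, $9/20$ and $1/20$, respectively. In the third case, the integer $k\ge1$ has probability $1/(k(k+1))$. Given $k$, the variable $-\log a$ is uniform on $[0,e^{3k}\log(12k)]$.

At a feasible point $x=x_2(u,1)$, the three values of $g/x_2$ are $u^2$, $1$ and $a^2/k-2au$. It follows that (A) and (B) hold at $\bar x=0$. Also $\tau=1/2$, attained in the direction $u=0$.

We first bound $\beta$. If $u=0$, then $X_x>0$ and $I(X_x)=\infty$. If $u>0$, take $t=3/(x_2u^2)$. In the first two cases, $tg\ge3$. In the third,
$$-tg=3(2v-v^2/k),\qquad v:=a/u.$$
This quantity never exceeds $3k$. It exceeds one only if $1/6<v<2k$, which has probability at most $e^{-3k}$ given $k$. Therefore
$$\mathbb Ee^{-tX_x}\le e^{-3}+(e+1)/20<1/4,$$
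and $\beta\ge\log4$.

Now let $N\ge2$. Suppose that $N-1$ scenarios are of the first kind and one is of the third kind with $k\ge N$. This has probability $2^{-N}/10$. At $x=(a/(N-1),1)$, the sampled values of $g$ add up to
$$a^2\Big(\frac1k-\frac1{N-1}\Big)<0,$$
so $\bar x\notin A_N$. Together with (3.4), this gives
$$\lim_{N\to\infty}N^{-1}\log P(\mathcal E_N^c)=\log\tau>-\beta .$$

If scenarios of the third kind are replaced by those of the second kind, then $\tau$ is still $1/2$, but $P(\mathcal E_N^c)=0$. Thus $\min\{\beta,-\log\tau\}$ is not always the exact constant either.

### 4.4. Several optimal solutions

Consider the closed convex set
$$\Theta=\{(y,z,w):|z|\le1,\ w\ge0,\ y^2\le2w(1-|z|)\}.$$
Let $h=w+\zeta_1y+\zeta_2z$, where $\zeta_1,\zeta_2$ are independent standard normal variables. The true solution set is $A=\{0\}\times[-1,1]\times\{0\}$.

Write $\bar\zeta_i$ for the sample means. Minimizing $\hat f_N$ over $(y,w)$ leaves the function
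$$\bar\zeta_2z-(1-|z|)\bar\zeta_1^2/2 .$$
Up to a null event, $A_N\not\subset A$ exactly when $|\bar\zeta_2|<\bar\zeta_1^2/2$. Hence $P(A_N\not\subset A)\sim(2\pi N)^{-1/2}$. The dichotomy of Corollary 3.4 therefore does not extend to the event $\{A_N\subset A\}$ when $A$ is not a singleton.

## 5. Conclusions

For real valued, integrable convex programs with a unique solution, exact convergence of the Monte Carlo approximation is decided by $q$ and $\rho$. Finiteness of $\rho$ says that every scenario can be corrected by a perturbation that the true problem absorbs. The inequality $q<1$ excludes competitors that do as well as $\bar x$ in almost all scenarios. When both hold, the tail of $\rho$ determines whether the rate is exponential. Neither sharpness nor bounded subgradients is needed.

For polyhedral problems whose subgradients at $\bar x$ have all moments, the exponential constant is $\beta$, that of the hardest pairwise comparison. This includes two-stage linear programs with a finite recourse function satisfying the moment condition, with no restriction to discrete distributions.

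Two questions remain. When $\tau>e^{-\beta}$, or when $\kappa$ has only finitely many moments, we have bounds on the constant but no general formula. We also do not characterize exact convergence for problems with several optimal solutions, where section 4.4 shows that other rates occur.
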